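# Reflection positivity separates interference from unmeasured spatial confounding on a lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outcome can be associated with neighboring exposures because they affect it, or because an unmeasured spatial variable drives both. We show that, on a regular lattice, a symmetry of the unmeasured field tells these explanations apart. Suppose that the field is stationary and reflection positive, as the usual conditional autoregressive, Ising and Potts fields are. Suppose also that exposures are independent with positive density given the field, and that interference has finite range. If each outcome depends on the field only at its own location, then interference effects conditional on the unit's own exposure are identified. The confounder can have any dimension, the exposure can be binary, and the exposure and outcome models are nonparametric. No rank, completeness or genericity condition is needed. If the field also has no nugget, local effects are identified, and interference effects remain identified under neighborhood confounding. Gaussian counterexamples show that these conclusions are sharp. For binary exposures, bounded outcomes and local confounding, under overlap and mixing conditions, interference effects can be estimated uniformly consistently from one map. For nearest-neighbor interference on the line, or in the plane with an additional diagonal symmetry, the minimax rate from $n$ sites is $1/\log n$.

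## 1. Introduction

Suppose that mortality is higher in areas whose neighbors host power plants. The emissions may have crossed the border. It is also possible that plants and poor health both cluster in places that share characteristics nobody recorded. Only the first explanation implies that regulating the neighbors would help, and a study usually has one map on which to decide.

The first explanation is *interference*. It is well understood when exposures are randomized or all confounders are measured (Hudgens and Halloran, 2008; Aronow and Samii, 2017; Forastiere et al., 2021).

The second is *unmeasured spatial confounding*. One line of work removes it by assuming that it fades at fine scales (Gilbert et al., 2021; Guan et al., 2023; Datta and Stein, 2025). Huang (2026) shows that this assumption does not identify the effect on a fixed lattice when the residual spectrum is unknown. Another line uses a parametric covariance. Schnell and Papadogeorgou (2020) proved identifiability for a Gaussian conditional autoregressive (CAR) model on a ring. Tang et al. (2026) extended this to general graphs and other covariance families, in linear Gaussian models without interference.

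Papadogeorgou and Samanta (2023) showed that each explanation can be mistaken for the other. They distinguished *direct* confounding, by the value of the confounder at the unit, from *indirect* confounding, by its neighboring values. They then studied identifiability in a linear Gaussian CAR model on a ring.

Nonparametric results for the combined problem require the data to carry a great deal of information about the confounder. Khot et al. (2025), following Wang and Blei (2019), assume that a sufficient substitute for it is a function of observed exposures and covariates. See also Ogunsola and Johnson (2026), and D'Amour (2019) for the difficulties with such assumptions. Negative control methods need proxies that satisfy completeness and bridge conditions (Miao et al., 2018; Cui et al., 2024; Egami and Tchetgen Tchetgen, 2024). This leaves open whether the success of CAR models comes from Gaussianity and linearity, or from their spatial structure.

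We show that the spatial structure is enough. We keep one property of the CAR field, reflection positivity, and obtain four results under the assumptions of Section 2. (a) Under direct confounding, interference effects given own exposure are identified for a confounder of arbitrary dimension, with no completeness condition and no exposure mapping. (b) If the field has no nugget, we also identify local effects under direct confounding, and interference effects under indirect confounding. (c) In the remaining cases identification fails, even for linear Gaussian models. (d) For binary exposures and direct confounding, we construct uniformly consistent estimators from one map, and find the minimax rate for nearest-neighbor interference in dimensions one and two.

Reflection positivity and its Hilbert space come from mathematical physics (Osterwalder and Schrader, 1973; Fröhlich et al., 1978; Biskup, 2009). Our main lemma is similar in spirit to the theorem of Reeh and Schlieder (1961). Exposures at other times have been used as negative controls in linear models (Miao and Tchetgen Tchetgen, 2017). Pairing polynomial approximation with moment matching is a standard route to minimax rates (Lepski et al., 1999; Cai and Low, 2011). To our knowledge, reflection positivity has not been used to identify causal effects.

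## 2. Causal inference on a lattice with an unmeasured spatial field

### 2.1 Exposures and potential outcomes

The units are the sites of $\mathbb Z^d$, with unit vectors $e_1,\dots,e_d$. Let $B_r=\{s:\|s\|_\infty\le r\}$, so that $B_{-1}=\emptyset$. Let $W$ be the operator that averages over the $2d$ nearest neighbors.

At site $s$ we observe an exposure $Z_s$ and an outcome $Y_s$. The exposure takes values in a discrete set or an interval, and densities refer to counting or Lebesgue measure. The unmeasured state $U_s$ takes values in an unknown Polish space. It includes the confounders and whatever makes the exposure inherently spatial.

**Assumption 1** (Local exposure assignment). Given $U$, the $Z_s$ are independent with densities $f(\cdot\mid U_s)$. The unknown function $f$ is bounded, strictly positive, and continuous in its first argument.

The exposures can still be strongly dependent through $U$.

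**Assumption 2** (Finite ranges). For some integers $r\ge c\ge0$, the potential outcome of site $s$ when the exposures on $s+B_r$ are set to $a=(a_t)_{t\in B_r}$ is
$$Y_s(a)=y(a,U_{s+B_c},\epsilon_s),$$
and $Y_s=Y_s(Z_{s+B_r})$. The field $\epsilon$ is stationary and independent of $(U,Z)$, and all outcomes are integrable. The regression $m_a=\mathbb E[Y_0(a)\mid U]$ is continuous in $a$, and its absolute value has a square-integrable supremum over each compact set of $a$.

The function $y$ is unknown. Interference can be nonlinear, can act only downwind, and can be modified by the confounder. The errors can be spatially dependent, so the outcome may be inherently spatial. The radius $c=0$ corresponds to direct confounding, and $c=1$ adds indirect confounding.

### 2.2 Local and interference effects

A *pattern* $p$ is an assignment $z_\Lambda$ of exposure values to a finite, possibly empty, set $\Lambda$ of sites. Put $f_p=\prod_{s\in\Lambda}f(z_s\mid U_s)$. Then $\mathbb E f_p$ is the density of $Z_\Lambda$ at $z_\Lambda$, and
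$$\mu(a\mid p)=\mathbb E[Y_0(a)\mid Z_\Lambda=z_\Lambda]=\frac{\mathbb E[m_af_p]}{\mathbb E f_p}.\tag{1}$$
We say that $p$ *agrees with $a$* on a set if it assigns the value $a_s$ to every site $s$ in that set.

If $a$ and $a'$ differ only at the origin, $\mathbb E[Y_0(a')-Y_0(a)]$ is a *local effect*. If $a_0=a_0'$, then
$$\iota(a,a')=\mathbb E[Y_0(a')-Y_0(a)\mid Z_0=a_0]$$
is an *interference effect*. An example is the effect of neighboring plants on areas with no plant of their own. When $U$ does not modify the effect, as in linear models, the conditioning on $Z_0$ can be dropped.

A quantity is *identified* in a class of models if it takes the same value in any two members that give $(Z,Y)$ the same law. The two members can have different state spaces. They can also have different radii $r$, since both satisfy Assumption 2 with the larger one. For an ergodic field, one infinite map determines the law of $(Z,Y)$.

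### 2.3 Assumptions on the unmeasured field

For a function $F$ of $U$, let $\theta_jF$ be the same function evaluated on the field reflected by $s_j\mapsto-s_j$.

**Assumption 3** (Reflection positivity). The field $U$ is stationary. For every $j$, its law is invariant under the reflection $s_j\mapsto-s_j$, and
$$\mathbb E[F\cdot\theta_jF]\ge0$$
for every bounded function $F$ of $(U_s)_{s_j\ge0}$.

For a reflection-invariant field that is Markov across the hyperplane $s_j=0$, the inequality is automatic. The two sides are conditionally independent mirror copies, so the expectation is that of a square. When $d=2$, the *diagonal version* of Assumption 3 is the same statement for reflection in the line $s_1+s_2=0$.

Some of our results also use the following condition.

**Assumption 4** (No nugget). For every $j$ and every bounded function $F$ of $(U_s)_{s_j\ge0}$,
$$\inf_G\ \mathbb E[(F-G)\cdot\theta_j(F-G)]=0,$$
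where $G$ ranges over bounded functions of $(U_s)_{s_j\ge1}$.

For a Markov field, this says that every nonzero function of one layer of sites has a nonzero conditional expectation given the adjacent layer. It fails when $U$ has an independent white-noise coordinate. It is a completeness condition within the latent field, and it requires nothing about how informative the exposures are.

**Proposition 1.**

(a) Consider laws on growing boxes $B_L$, or on tori of even side, with density proportional to $\prod_{s\sim t}\psi(u_s,u_t)$ relative to a product of identical measures. Here $\psi$ is symmetric and the product is over neighboring pairs. Every stationary limit in distribution satisfies Assumption 3. For boxes in $d=2$, it also satisfies the diagonal version.

(b) Let $A_0,A_1$ be symmetric matrices with $A_0\pm A_1$ positive definite. The stationary Gaussian CAR field with precision $I\otimes A_0-W\otimes A_1$ is such a limit over boxes. It satisfies Assumption 4 if $A_1$ is invertible.

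For binary exposures, Papadogeorgou and Samanta (2023) suggest a probit or logistic model with their joint CAR law on the confounder and the linear predictor. Take $U_s$ to be this pair. On a lattice without measured covariates, their model then satisfies Assumptions 1–3. It satisfies Assumption 4 when both autoregressive parameters are nonzero.

## 3. Identifiability of local and interference effects under reflection positivity

The next theorem is our main result. All proofs are in the Supplementary Material.

**Theorem 1.** Fix the confounding radius $c\ge0$.

(a) Under Assumptions 1–3, $\mu(a\mid p)$ is identified whenever $p$ agrees with $a$ on $B_c$.

(b) Under Assumptions 1–4, $\mu(a\mid p)$ is identified whenever $p$ agrees with $a$ on $B_{c-1}$. In particular, if $c=0$, then $\mathbb E Y_0(a)$ is identified for every $a$.

Thus we can learn the effect of changing any exposures outside $B_c$, and without a nugget, any exposures outside $B_{c-1}$. No site can be removed from either box.

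**Theorem 2.** In each case below there are two linear Gaussian models with the same law of $(Z,Y)$, such that raising $a_t$ by one changes $Y_0(a)$ by $+1$ in one model and by $-1$ in the other.

(a) The site $t$ is any point of $B_c$, and both models satisfy Assumptions 1–3.

(b) The site $t$ is any point of $B_{c-1}$, and both models satisfy Assumptions 1–4.

(c) The site is $t=e_1$, both models satisfy Assumptions 1–2 with $c=0$, and $U$ is a stationary nearest-neighbor Markov field.

Part (c) shows that the Markov property without the symmetry is not enough. Table 1 gives the resulting classification.

**Table 1.** Effects that are identified throughout each class of models.

| Confounding | Assumptions 1–3 | Assumptions 1–4 |
|---|---|---|
| Direct ($c=0$) | interference, but not local | interference and local |
| Direct and indirect ($c=1$) | neither | interference, but not local |

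The proof shows where the information comes from. We observe $Y_0(a)$ only at units whose neighbors happen to have the exposures in $a$. Selecting those units tilts the latent field in the adjacent layer by a positive function $D$. Let $T$ be the operator that carries one layer to the next. Reflection symmetry makes $T$ self-adjoint, so $TDT$ and $T$ have the same kernel. As a result, the tilt can be undone by weights built from more distant exposures, which do not affect the outcome. The confounder itself is never recovered.

Two remarks are in order.

(a) The outcome function need not have any symmetry. Only the latent field does.

(b) The mechanism behind Theorem 2(b) also gives an exception to Theorem 1 of Papadogeorgou and Samanta (2023). In their notation, suppose that $\beta_{\bar U}=-\phi_U$. Given $Z$, the confounding term then has mean $\rho(\tau_Z/\tau_U)Z$ and a covariance free of $\rho$. The law of $Z$ depends on $\rho$ only through $\rho^2$. Hence $(\rho,\beta_Z)$ and $(-\rho,\ \beta_Z+2\rho\tau_Z/\tau_U)$ give the same observed law, and this value of $\beta_{\bar U}$ has to be excluded from their statement.

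## 4. Estimating interference effects from a single map

We now take a binary exposure and $c=0$, and observe $(Z_s,Y_s)$ on $B_L$, which has $n$ sites. For a finite set $N\ni0$ and a constant $K$, let $\mathcal M(N,K)$ consist of the models that satisfy Assumptions 1–3 and the following conditions.

(i) Potential outcomes at $s$ lie in $[-1,1]$ and depend only on the exposures in $s+N$.

(ii) For both values of $z$, $\mathbb E f(z\mid U_0)^{-|N|}\le K$.

(iii) For finite sets $\Lambda\ni s$ and $\Lambda'\ni t$, functions $F(Z_\Lambda)$ and $G(Z_{\Lambda'})$ bounded by one, and $i\in\{0,1\}$,
$$|\mathrm{Cov}(Y_s^iF,\ Y_t^iG)|\le K|\Lambda||\Lambda'|\,e^{-\mathrm{dist}(\Lambda,\Lambda')/K}.$$

These are boundedness, overlap and mixing conditions. The class allows nuggets and confounders of any dimension, and it contains no assumption on the strength of proxies.

**Theorem 3.**

(a) For all $d$, $r$ and $K$, and every interference effect $\iota$, there are estimators with
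$$\sup_{\mathcal M(B_r,K)}\mathbb E|\hat\iota-\iota|\to0 .$$

(b) Let $d\in\{1,2\}$ and $N=\{0,\pm e_1,\dots,\pm e_d\}$. Let $\mathcal M$ be $\mathcal M(N,K)$, with the diagonal version of Assumption 3 added when $d=2$. Let $\iota$ be the effect of exposing all neighbors rather than none, at either value of the unit's own exposure. For every sufficiently large $K$, there are $C_1,C_2>0$ such that, for all large $n$,
$$\frac{C_1}{\log n}\le\inf_{\hat\iota}\ \sup_{\mathcal M}\ \mathbb E|\hat\iota-\iota|\le\frac{C_2}{\log n}.$$
The upper bound holds for every interference effect and every $K$.

The estimator in (b) fits no model. Put $N_\pm=\{\pm e_1,\dots,\pm e_d\}$, with all signs equal. Let $w=2$ on the line and $w=e_1+e_2$ in the plane. For $k=\lfloor(\log n)/10\rfloor$, define
$$\gamma_i=\frac{(-4)^i}{2i+1}\binom{k+i}{2i},\qquad i=0,\dots,k,\tag{2}$$
$$h_s^\pm=-\sum_{i=1}^k\gamma_i\ \mathbf 1\{Z_{s+t\pm lw}=a_t\ \text{ for all }t\in N_\pm,\ 0\le l<i\}.$$
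These weights depend on how many times the desired neighboring exposures repeat as one moves away from $s$. We estimate $\mathbb E[Y_0(a)\mid Z_0=a_0]$ by
$$\hat\mu(a)=\frac{\sum_sY_s\,\mathbf 1\{Z_s=a_0\}\,h_s^+h_s^-}{\sum_s\mathbf 1\{Z_s=a_0\}},\tag{3}$$
truncated to $[-1,1]$, with sums over $B_{\lfloor L/2\rfloor}$ and $0/0=0$. Then $\hat\iota=\hat\mu(a')-\hat\mu(a)$.

The logarithmic rate is a worst case over the class. For a given field, the confounding bias of these weights, or of any others of the same kind, is bounded by a function of moments of the exposures alone; see (S.3). That bound has no sensitivity parameter.

## 5. Discussion

On a lattice, interference can be separated from spatial confounding without normality, linearity, or a low-dimensional confounder. Reflection positivity, which is built into the standard nearest-neighbor models, is sufficient under Assumptions 1 and 2 with direct confounding. Interference effects also need weaker assumptions than local effects. This is because a nugget can imitate a local effect but cannot imitate interference.

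Assumption 3 is a real restriction. It excludes latent fields with a preferred direction, and very smooth ones such as the Gaussian field with squared-exponential covariance. It can be partly checked, since it implies $\mathbb E[h\cdot\theta_jh]\ge0$ for every bounded function $h$ of the exposures on $s_j\ge1$.

Our results do not cover irregular graphs. They also do not cover the continuous-exposure model of Papadogeorgou and Samanta (2023), in which the exposure is itself a coordinate of the CAR field and has no independent noise. Theorem 1(b) comes with no rate, and the minimax rate for general interference neighborhoods remains open.

---

# Supplementary Material

## Supplement A. The Hilbert space of a reflection

Fix $v=\pm e_j$, or $v=e_1+e_2$ when the diagonal version of Assumption 3 holds. *Layer $\ell$* is $\{s:v\cdot s=\ell\}$, and $\theta$ is the reflection in layer 0. By reflection invariance, Assumptions 3 and 4 hold for $-e_j$ when they hold for $e_j$.

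Put $e=e^*=v$ for an axis, and $e=e_1$, $e^*=e_2$ for the diagonal. In both cases $\theta e=-e^*$. The vector $w=e+e^*$ advances two layers and satisfies $\theta w=-w$. Let $\tau_x$ denote translation by $x$, so that $\tau_xf_p=f_{p+x}$.

Let $L^2_+$ be the square-integrable functions of $U$ on layers $\ge0$. By Assumption 3, $\langle F,G\rangle=\mathbb E[\theta F\cdot G]$ is symmetric and positive semidefinite on $L^2_+$. Factoring out null vectors and completing gives a Hilbert space $\mathcal H$. Write $[F]$ for the class of $F$. Then $\|[F]\|\le\|F\|_2$. If $H$ is a square-integrable function of layers $\le0$, then
$$\mathbb E[HF]=\langle[\theta H],[F]\rangle,\qquad|\mathbb E[HF]|\le\|H\|_2\,\|[F]\|.\tag{S.1}$$

The first lemma is standard, and we prove it for completeness.

**Lemma 1.**

(a) The map $T[F]=[\tau_eF]$ defines a contraction on $\mathcal H$, with adjoint $T^*[F]=[\tau_{e^*}F]$.

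(b) Let $D$ be a function of layer 0 with $|D|\le M$. Then $[F]\mapsto[DF]$ defines a self-adjoint operator of norm at most $M$, also written $D$. If $D>0$, the operator is positive semidefinite and injective.

*Proof.* (a) Stationarity and $\theta e=-e^*$ give $\langle F,\tau_eG\rangle=\langle\tau_{e^*}F,G\rangle$. Hence $\tau_w$ is symmetric, and Cauchy–Schwarz gives $\|[\tau_{iw}F]\|^2\le\|[F]\|\,\|[\tau_{2iw}F]\|$. Iterating,
$$\|[\tau_wF]\|\le\|[F]\|^{1-2^{-k}}\|F\|_2^{2^{-k}}\quad\text{for all }k\ge1,$$
so $\|[\tau_wF]\|\le\|[F]\|$. Therefore $\|[\tau_eF]\|^2=\langle F,\tau_wF\rangle\le\|[F]\|^2$. The same holds for $e^*$.

(b) The reflection fixes every function of layer 0. This gives symmetry, and also
$$M^2\|[F]\|^2-\|[DF]\|^2=\|[(M^2-D^2)^{1/2}F]\|^2\ge0.$$
If $D>0$, then $\langle F,DF\rangle=\|[D^{1/2}F]\|^2\ge0$. By dominated convergence, $(1-D/M)^kF\to0$ in $L^2$. The contractions $(I-D/M)^k$ thus tend to zero on a dense subspace, and hence on all of $\mathcal H$. They fix every vector in the kernel of $D$, so that kernel is trivial. ∎

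The next lemma inserts prescribed exposures next to the mirror.

**Lemma 2.** Let $b$ be a pattern on layer 1 and $p$ a pattern on layers $\ge1$. Put $p_0=p$. For $i\ge1$, let $p_i$ be the union of
$$b,\quad b+w,\quad\dots,\quad b+(i-1)w,\quad p+iw.$$
These occupy disjoint layers, and $p_i$ equals $b$ on layer 1.

(a) If $M\ge\sup f_b$, then $\sum_{i=0}^k\binom ki(-1/M)^i[f_{p_i}]\to0$ in $\mathcal H$ as $k\to\infty$.

(b) If the exposure is binary, then for every $k\ge1$, with $\gamma_i$ as in (2),
$$\Big\|\sum_{i=0}^k\gamma_i[f_{p_i}]\Big\|\le\frac{(\mathbb Ef_b^{-1})^{1/2}}{2k+1},\qquad\gamma_0=1,\qquad\sum_{i=0}^k|\gamma_i|\le6^k.$$

*Proof.* Let $D=\tau_{-e}f_b$, a positive function of layer 0, and let $S=TDT^*$. Then $0\le S\le M$ and $S[F]=[f_b\,\tau_wF]$. Hence $[f_{p_i}]=S^i[f_p]$.

(a) The sum equals $(I-S/M)^k[f_p]$. By the spectral theorem, it converges to the projection of $[f_p]$ on the kernel of $S$. If $Sx=0$, then $\langle T^*x,DT^*x\rangle=0$, and Lemma 1(b) gives $T^*x=0$. So the kernel of $S$ is orthogonal to the range of $T$. That range contains $[f_p]=T[\tau_{-e}f_p]$, so the limit is zero.

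(b) The polynomial $Q(x)=\sum_i\gamma_ix^i$ satisfies the Chebyshev identity
$$Q(\sin^2\varphi)=\frac{\sin((2k+1)\varphi)}{(2k+1)\sin\varphi}.$$
Thus $xQ(x)^2\le(2k+1)^{-2}$ on $[0,1]$. The absolute coefficients of the Chebyshev polynomial of degree $2k+1$ sum to at most $(1+\sqrt2)^{2k+1}$, which gives the bound on $\sum|\gamma_i|$.

For a binary exposure $f\le1$, so $0\le S\le I$. We may assume $\mathbb Ef_b^{-1}<\infty$. Then $[f_p]=TD^{1/2}[G]$, where $G=D^{-1/2}\tau_{-e}f_p$ satisfies $\|G\|_2^2\le\mathbb Ef_b^{-1}$. Finally,
$$\|Q(S)TD^{1/2}\|^2=\|Q(S)SQ(S)\|\le(2k+1)^{-2}.\qquad∎$$

Without a nugget, we can also prescribe exposures on the mirror itself.

**Lemma 3.** Let $v=\pm e_j$. Consider two models that satisfy Assumptions 1, 3 and 4 and give $Z$ the same law. Let $p$ be a pattern on layers $\ge0$ and $b$ a pattern on layer 0. Then there is a sequence of finite sums $\sum_q\alpha_q[f_bf_q]$, over patterns $q$ on layers $\ge1$, that converges to $[f_p]$ in both models with the same coefficients.

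*Proof.* First work in one model. Assumption 4 says that $T$ has dense range. Since $T$ is self-adjoint, it is injective.

For $i=0,1$, let $\mathcal G_i$ be the closed span of the $[f_q]$ with $q$ on layers $\ge i$. Then $T\mathcal G_0\subset\mathcal G_1\subset\mathcal G_0$. Suppose that $x\in\mathcal G_0$ is orthogonal to $\mathcal G_1$. Since $T^2x\in\mathcal G_1$, we get $\|Tx\|^2=\langle x,T^2x\rangle=0$, so $x=0$. Hence $\mathcal G_0=\mathcal G_1$, and we call this space $\mathcal G$.

Multiplication by $f_b$ maps $\mathcal G_1$ into $\mathcal G_0$. It is therefore a self-adjoint injective operator on $\mathcal G$, and so has dense range in $\mathcal G$. This gives a sequence of the required form in the first model.

Mark the second model with primes. If $q$ lies on layers $\ge1$ and $\tilde q$ on layers $\ge0$, then $\theta q$ and $\tilde q$ occupy disjoint sites. So
$$\langle[f_q],[f_{\tilde q}]\rangle=\mathbb E[f_{\theta q}f_{\tilde q}]\tag{S.2}$$
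is a value of a continuous joint density of the exposures, and it is the same in both models. It follows that $[f_q]\mapsto[f'_q]$, for $q$ on layers $\ge1$, extends to an isometry $\Phi$ from $\mathcal G$ onto $\mathcal G'$.

For $\tilde q$ on layers $\ge0$, both $\Phi[f_{\tilde q}]$ and $[f'_{\tilde q}]$ lie in $\mathcal G'$. By (S.2), they have the same inner product with every $[f'_q]$, so they are equal. Applying $\Phi$ to the sequence above finishes the proof. ∎

## Supplement B. Proof of Theorem 1

Take two models with the same observed law and a common radius $r$, and fix $a$. The denominator of (1) is the continuous version of an observed density, so it is the same in both. Call a pattern $p$ *discrepant* if the numerator $\mathbb E[m_af_p]$ differs between the models.

No pattern that agrees with $a$ on $B_r$ is discrepant. To see this, let $\Lambda\supset B_r$. The function $z_\Lambda\mapsto\mathbb E[m_{z_{B_r}}f_{z_\Lambda}]$ is continuous by dominated convergence. It is also a version of $\mathbb E[Y_0\mid Z_\Lambda=z_\Lambda]$ times the density of $Z_\Lambda$. The observed law therefore determines it at every point.

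**Part (a).** We use the following step.

*Step A. Let $v=\pm e_j$ and $\ell>c$, and let $b$ be a pattern on layer $\ell$. If $p$ is discrepant, then some discrepant pattern equals $p$ on layers $<\ell$ and equals $b$ on layer $\ell$.*

To prove it, split $p$ into $p^-$ on layers $<\ell$ and $p^+$ on layers $\ge\ell$. Since $\ell>c$, the function $H=m_af_{p^-}$ depends only on layers $<\ell$. Translate so that layer $\ell$ becomes layer 1, and choose $M$ to bound $f_b$ in both models. Lemma 2(a) and (S.1) give, in both models,
$$\mathbb E[m_af_p]=-\lim_{k\to\infty}\sum_{i=1}^k\binom ki(-1/M)^i\,\mathbb E[m_af_{p^-}f_{p_i^+}].$$
If no $p^-\cup p_i^+$ with $i\ge1$ were discrepant, then $p$ would not be discrepant either. This proves Step A.

Now suppose that a discrepant pattern agrees with $a$ on $B_c$. We modify it in $d$ rounds. In round $j$, apply Step A with $v=e_j$ and $\ell=c+1,\dots,r$ in increasing order, and then do the same with $v=-e_j$. Each time, let $b$ be the restriction of $a$ to the part of $B_r$ in layer $\ell$.

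Round $j$ leaves the slab $|s_j|\le c$ unchanged, and produces agreement with $a$ on $\{s\in B_r:|s_j|>c\}$. So every site of $B_r$ that agreed with $a$ before the round still agrees after it. After $d$ rounds we have a discrepant pattern that agrees with $a$ on all of $B_r$. This is a contradiction.

**Part (b).** Under Assumption 4, Step A also holds for $\ell=c$. In that case $H=m_af_{p^-}$ depends on layers $\le c$. Translate layer $c$ to layer 0, and use Lemma 3 in place of Lemma 2(a).

Suppose that a discrepant pattern agrees with $a$ on $B_{c-1}$. If $c=0$, one application of this step gives a discrepant pattern that agrees with $a$ at the origin.

If $c\ge1$, apply the step with $\ell=c$ and $v=e_1,-e_1,\dots,e_d,-e_d$, taking $b$ from $a$ as before. The two steps for axis $j$ leave the slab $|s_j|\le c-1$ unchanged, and produce agreement on $\{s\in B_c:|s_j|=c\}$. We end with a discrepant pattern that agrees with $a$ on $B_c$.

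In both cases this contradicts part (a). ∎

## Supplement C. Examples and counterexamples

*Proof of Proposition 1.* (a) Each finite-volume law is invariant under the reflection. The fixed sites of the reflection separate the two halves of the graph. For the diagonal this holds because $s_1+s_2$ changes by one along every edge. The Markov property then gives
$$\mathbb E[F\cdot\theta F]=\mathbb E\big[\mathbb E(F\mid U\text{ on the fixed sites})^2\big]\ge0.$$
Invariance and this inequality pass to the limit for bounded continuous functions of finitely many sites. Such functions are dense in $L^2_+$.

(b) Let $P$ be the precision operator. Its restrictions to boxes define laws of the form in (a), with $\psi(u,u')=\exp\{u^\top A_1u'/(2d)\}$. Since $\|A_0^{-1/2}A_1A_0^{-1/2}\|<1$, the Neumann series shows that their covariances converge entrywise to $P^{-1}$.

Now suppose that $A_1$ is invertible, and take $v=e_j$. For $s$ in layer 1, the vector $(PU)_s$ is uncorrelated with every $U_t$, $t\ne s$. It is therefore independent of layers $\le0$. Its only term outside layers $\ge1$ is $-A_1U_{s-e_j}/(2d)$.

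Let $X$ be a finite linear form in layers $\ge0$. By adding linear forms in these vectors $(PU)_s$, we can cancel its terms in layer 0. This gives a linear form $X'$ in layers $\ge1$ with the same conditional mean as $X$ given layers $\le0$. Both conditional variances are constant. So there is a $\kappa>0$ such that, for every real $\alpha$,
$$\cos(X+\alpha)-\kappa\cos(X'+\alpha)$$
has conditional mean zero given layers $\le0$. Such a function is null in $\mathcal H$. Hence $[\cos(X+\alpha)]$ lies in the range of $T$. These cosines span a dense subspace of $L^2_+$, so Assumption 4 holds. ∎

*Proof of Theorem 2.* Let $U$ be the centered scalar CAR field with precision $P=I-\phi W$. Let $Z=U+\eta$, where $\eta$ is independent standard Gaussian white noise. Put
$$V=(2I-\phi W)U-Z=PU-\eta.$$
Then $\mathrm{Cov}(V,Z)=PP^{-1}-I=0$. Thus $V$ is centered Gaussian and independent of $Z$, and $(Z,V)$ has the same law as $(Z,-V)$.

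Define two models by
$$Y_s(a)=\pm\{2U_{s+t}-\phi(WU)_{s+t}-a_t\}.$$
The observed outcomes are $\pm V_{s+t}$, so the observed laws coincide. The effects of $a_t$ are $\mp1$.

For (a), take $\phi=0$. For (b), take $\phi=1/2$. The neighbors of $t$ then lie in $B_c$, and Proposition 1 gives Assumption 4. For (c), take $\phi=0$ and $t=e_1$, and regard $(U_s,U_{s+e_1})$ as the latent state at $s$. This field consists of independent stationary Markov chains along the first axis, and relative to it $c=0$. ∎

## Supplement D. Upper bounds in Theorem 3

If $b$ has at most $|N|$ sites, condition (ii), Hölder's inequality and $f\le1$ give $\mathbb Ef_b^{-1}\le K$.

Let $\pi=\mathbb P(Z_0=a_0)$ and $\xi=\mathbb E[m_af(a_0\mid U_0)]$. The target $\xi/\pi$ lies in $[-1,1]$, and $\pi\ge1/K$ by Jensen's inequality. For any estimates $\hat\xi$ and $\hat\pi$, the truncated ratio has error at most $4K(|\hat\xi-\xi|+|\hat\pi-\pi|)$. This follows by treating the cases $|\hat\pi-\pi|\le\pi/2$ and $|\hat\pi-\pi|>\pi/2$ separately. By (iii), the empirical frequency $\hat\pi$ has variance $O(1/n)$. It remains to estimate $\xi$.

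**Part (b).** Use $v=1$ on the line and $v=e_1+e_2$ in the plane. Then $N_\pm$ lies in layer $\pm1$, and the origin is the only site of $N$ in layer 0.

Let $h^+$ be any bounded function of the exposures on layers $\ge1$ that vanishes unless $Z=a$ on $N_+$. Let $h^-$ be such a function for layers $\le-1$ and $N_-$. Put $\bar h^\pm=\mathbb E[h^\pm\mid U]$ and $G=m_af(a_0\mid U_0)$. The function $G$ depends on layer 0 and is bounded by one. By Assumptions 1 and 2,
$$\mathbb E[Y_0\mathbf 1\{Z_0=a_0\}h^+h^-]=\langle[\theta\bar h^-],G[\bar h^+]\rangle,\qquad\xi=\langle[1],G[1]\rangle.$$
Let $\delta_+=\|[1-\bar h^+]\|$ and $\delta_-=\|[1-\theta\bar h^-]\|$. Lemma 1(b), together with the conditional independence of the exposures, gives
$$\begin{gathered}\big|\mathbb E[Y_0\mathbf 1\{Z_0=a_0\}h^+h^-]-\xi\big|\le\delta_++\delta_-+\delta_+\delta_-,\\ \delta_\pm^2=\mathbb E[(1-h^\pm)\cdot\theta(1-h^\pm)].\end{gathered}\tag{S.3}$$

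For the weights in (3), apply Lemma 2(b) with $p$ empty. Take $b$ to be the restriction of $a$ to $N_+$, and then the reflection of its restriction to $N_-$. This yields $\delta_\pm\le\sqrt K/(2k+1)$, so the bias is $O(1/\log n)$.

Each term in the numerator of (3) is $Y_s$ times a function of $Z_{s+B_{2k}}$ that is bounded by $36^k$. For large $n$, all these sites are observed. By (iii), the average of the terms has variance $O(36^{2k}k^{3d}/n)$. Since $36^{2k}\le n^{0.72}$, this is $O(n^{-1/4})$. The upper bound follows. ∎

**Part (a).** Fix $\varepsilon>0$. Start from the pattern that assigns $a_0$ to the origin, and run the $2dr$ steps in the proof of Theorem 1(a), now using Lemma 2(b). Since $|H|\le1$, a step of degree $k$ replaces each $\mathbb E[m_af_p]$ by
$$-\sum_{i=1}^k\gamma_i\,\mathbb E[m_af_{p^-}f_{p_i^+}],$$
with error at most $\sqrt K/(2k+1)$. This bound holds for every pattern and every model in the class.

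Choose the degrees $k_1,k_2,\dots$ successively so that
$$6^{k_1+\dots+k_{l-1}}\frac{\sqrt K}{2k_l+1}\le\varepsilon.$$
The result is a fixed finite linear combination of terms $\mathbb E[m_af_q]$ that is within $2dr\varepsilon$ of $\xi$ throughout the class. Every $q$ in it agrees with $a$ on $B_r$, so each term equals $\mathbb E[Y_0\mathbf 1\{Z\text{ shows the pattern }q\}]$. By (iii), spatial averages estimate these terms uniformly consistently. Letting $\varepsilon$ decrease slowly enough with $n$ completes the proof. ∎

## Supplement E. Lower bound in Theorem 3

We use Dobrushin's uniqueness theorem and the associated covariance estimate (Föllmer, 1982; Georgii, 2011, Theorem 8.7 and Proposition 8.34), in the following form.

*Consider an Ising model on $\{-1,1\}^{\mathbb Z^d}$ with absolutely summable couplings. Let $C$ be a symmetric nonnegative matrix with $\sup_s\sum_tC_{st}<1$. Suppose that flipping site $t$ changes the conditional law at $s$ by at most $C_{st}$ in total variation. Then exactly one law has these conditional distributions. Under it, for continuous $F$ and $G$,*
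$$|\mathrm{Cov}(F,G)|\le\frac14\sum_{s,t}\mathrm{osc}_s(F)\Big(\sum_{i\ge0}C^i\Big)_{st}\mathrm{osc}_t(G),\tag{S.4}$$
*where $\mathrm{osc}_s$ is the largest change caused by flipping site $s$.*

We code the exposure as $\pm1$ and set $k=\lceil\log_2n\rceil$.

**Matching moments.** Bernstein's inequality states that $|g'(0)|\le k\max_{[-1,1]}|g|$ for polynomials $g$ of degree at most $k$. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. So $g\mapsto g'(0)$ is a finite combination of evaluations with total absolute weight at most $k$. After normalizing, we obtain points $x_i\in[-1,1]$ and weights $\nu_i$ with
$$\sum_i|\nu_i|=1,\qquad\sum_i\nu_ix_i\ge\frac1k,\qquad\sum_i\nu_ix_i^l=0\quad(l=0,2,3,\dots,k).$$
Define
$$\Sigma_i=\tfrac14(I-x_iW/2)^{-1},\qquad J=\sum_i|\nu_i|\Sigma_i,\qquad\Gamma=\sum_i\nu_i\Sigma_i.$$
Then $J\ge I/6$ as an operator. Expanding in powers of $W$ gives
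$$\Gamma=\beta W+R,\qquad\frac1{8k}\le\beta\le\frac18,\qquad\sum_t|R_{st}|\le\frac{2^{-k}}4.$$

The entries of $J$, $\Gamma$ and $R$ are bounded in absolute value by those of $C=\frac14(I-W/2)^{-1}$, whose row sums are $1/2$. Moreover, $\sum_tC_{0t}e^{\alpha\|t\|_\infty}<1$ when $1<e^\alpha<3/2$. Hence $\sum_iC^i$ decays exponentially away from the diagonal, at a rate that does not depend on $k$.

**The latent field and the exposures.** First work on a finite box, replacing $W$ by its restriction. Take independent CAR fields $\zeta^i\sim N(0,\Sigma_i)$ and let $U=(V,X)$, where
$$V=\sum_i|\nu_i|^{1/2}\zeta^i,\qquad X=\sum_i\mathrm{sign}(\nu_i)|\nu_i|^{1/2}\zeta^i.$$
Define the joint law of $(\zeta,Z)$ by multiplying the Gaussian density by $\exp(\sum_sz_sV_s)$ and normalizing. It has three properties.

1. Given $U$, the exposures are independent, with $f(z\mid U_s)=e^{zV_s}/(2\cosh V_s)$.
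2. The marginal law of $\zeta$ has the form in Proposition 1(a). So $U$ is reflection invariant and reflection positive, for the axes and for the diagonal.
3. The law of $Z$ is proportional to $\exp(z^\top Jz/2)$. Given $Z$, the pair $(V,X)$ is Gaussian with mean $(JZ,\Gamma Z)$, marginal covariances $J$, and cross-covariance $\Gamma$.

Now let the box grow. The rows of the finite-volume matrices converge in $\ell^1$ to those of $J$ and $\Gamma$, because they are dominated by $C$. Every subsequential limit of the law of $Z$ therefore has conditional probabilities proportional to $\exp(z_s\sum_{t\ne s}J_{st}z_t)$. Flipping $z_t$ changes these by at most $|J_{st}|\le C_{st}$. The limit is thus unique, hence stationary, and it satisfies (S.4).

By property 3, $(U,Z)$ converges in distribution to a stationary field with the same conditional Gaussian description. Property 1, reflection invariance and reflection positivity pass to the limit through bounded continuous local functions. So Assumptions 1 and 3 hold, including the diagonal version.

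**Two outcome models.** Let $\bar a$ be the average of the neighbors' exposures, and put
$$Y_s(a)=\pm\tanh(X_s-\beta\bar a).$$
The observed outcomes are $Y_s=\pm\tanh\{(RZ)_s+\omega_s\}$, where $\omega=X-\Gamma Z\sim N(0,J)$ is independent of $Z$.

Both models lie in $\mathcal M$ for a constant $K$ that does not depend on $k$. Assumption 2 and condition (i) are clear. Given $Z$, the variables $V_0$ and $X_0$ are normal, with absolute mean and variance at most $1/2$. Since $1/f\le1+e^{2|V_0|}$, condition (ii) follows. Condition (iii) with $i=0$ follows from (S.4).

For $i=1$, write
$$\mathrm{Cov}(Y_sF,Y_tG)=\mathbb E[FG\,\mathrm{Cov}(Y_s,Y_t\mid Z)]+\mathrm{Cov}\big(F\,\mathbb E[Y_s\mid Z],\ G\,\mathbb E[Y_t\mid Z]\big).$$
By Gaussian interpolation, applying 1-Lipschitz functions to two jointly normal variables cannot increase their absolute covariance. The first term is therefore at most $C_{st}$ in absolute value. For the second term, use (S.4) with
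$$\mathrm{osc}_x\big(F\,\mathbb E[Y_s\mid Z]\big)\le2\cdot\mathbf 1\{x\in\Lambda\}+2C_{sx}$$
and the corresponding bound for $G$. The exponential decay of $\sum_iC^i$ then gives (iii).

**Separation of the effects.** The two interference effects are
$$\pm\,\mathbb E[\tanh(X_0-\beta)-\tanh(X_0+\beta)\mid Z_0=a_0].$$
Given $Z$, we have $|X_0|\le2$ with probability at least $1/2$. So the effects differ by $\Delta\ge c_0\beta\ge c_0/(8k)$, for an absolute constant $c_0>0$.

**Closeness of the observed laws.** Reveal the whole field $Z$, which has the same law in both models. Given $Z$, the vector $(\tanh^{-1}Y_s)_{s\in B_L}$ is Gaussian with mean $\pm(RZ)_{B_L}$ and a common covariance that is at least $I/6$. The Kullback–Leibler divergence between the two models is therefore at most
$$\frac12\cdot6\cdot n\Big(\frac{2^{-k}}2\Big)^2\le\frac1n.$$
By Pinsker's inequality, their total variation distance $\mathrm{TV}$ tends to zero. Le Cam's two-point bound shows that every estimator has absolute risk at least $\Delta(1-\mathrm{TV})/2$ in one of the two models. For large $n$, this is at least $C_1/\log n$. ∎
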